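# The Critical Rollout Length of Multiple-Step Greedy Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Iteration with 1-step greedy improvement converges however short its evaluation rollouts are. We determine how far this extends to multiple-step improvement, for noiseless tabular updates in which an $m$-step rollout bootstraps from the previous value. Let $H=1/(1-\gamma)$. For $h$-greedy improvement with $H\ge2500$ and $2\le h\le H$, we locate the largest $m$ at which convergence can fail to within 100 steps. For fixed $h$, it is $H\ln(H^2/h)+O(\ln H)$.

We then allow any fixed weighted average of the $h$-step returns. Geometric weights, which give the $\kappa$-greedy policy, converge for every $m$. As $H\to\infty$, every other weighting fails on some MDP for each $m$ between a constant and $(2-o(1))H\ln H$. This bound is tight when the weights have a nondecreasing hazard rate. Otherwise, even exact evaluation can fail.

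## 1 Introduction

Policy Iteration (PI) is rarely run with exact evaluation. A common substitute is to follow the new policy for $m$ steps and then bootstrap from the old value. With 1-step greedy improvement this is Modified PI (Puterman & Shin, 1978), which converges for every $m\ge1$.

Efroni et al. (2018) analyzed two deeper improvement steps. The $h$-greedy policy optimizes the $h$-step return, and the $\kappa$-greedy policy optimizes a geometric average of these returns. Both converge with exact evaluation, but that work relaxes the evaluation only for the second. Efroni et al. (2019) later showed that a single $h$-greedy iteration with a finite rollout need not contract. We ask how long the rollout must be, and whether geometric weights are essential.

We begin by defining greedy policies for arbitrary weights $\mu$ and giving sufficient conditions for convergence. Geometric weights tolerate every rollout length, and also every $\lambda$-return. This includes the range $\lambda<\kappa$ that Efroni et al. (2018) left open. For weights with a nondecreasing hazard rate, any $m>2H\ln H$ suffices.

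Our main contribution is a matching lower bound. At such lengths the truncation error is only about $H^{-2}$. We build a deterministic MDP that amplifies this error to order one and uses the result to generate the next error. For $H\ge2500$ and $2\le h\le H$, it places the threshold of the $h$-greedy algorithm within 100 steps of the solution $m$ of
$$\gamma^{m+h}=(1-\gamma)(1-\gamma^h).$$

We then classify all fixed weightings as $H\to\infty$. One consequence is that computing the $\kappa$-greedy policy, $0<\kappa<1$, by a fixed number $h\ge2$ of warm-started Value Iteration sweeps moves the threshold from $0$ to $2H\ln H-O(H)$. We close with a comparison to earlier work.

## 2 Preliminaries

We consider finite Markov Decision Processes (MDPs) with discount $\gamma\in(0,1)$, and write $H=1/(1-\gamma)$. It is convenient to minimize costs $\ell(s,a)$, which are negated rewards. For a deterministic stationary policy $\pi$, let
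$$T^\pi v=\ell^\pi+\gamma P^\pi v,\qquad Tv=\min_\pi T^\pi v.$$
These are monotone $\gamma$-contractions in the max norm $\|\cdot\|$, with fixed points $v^\pi$ and $v^*$. Inequalities between vectors are component-wise, and a scalar added to a vector is added to every entry.

A *plan* is a possibly non-stationary policy. Given $v$ and a starting state, its $h$-step *return* is
$$\mathbb E\Big[\sum_{t<h}\gamma^t\ell(s_t,a_t)+\gamma^hv(s_h)\Big].$$

## 3 The $\mu$-Greedy Policy and $\mu m$-PI

Let $\mu=(\mu_h)_{h\ge1}$ be a probability distribution on the positive integers. The *score* of a plan is the $\mu$-average of its returns. A policy is *$\mu$-greedy* with respect to $v$ if, at every state, it takes the first action of a plan of minimal score.

A point mass at $h$ gives the $h$-greedy policy. The *geometric* weights $\mu_h=(1-\kappa)\kappa^{h-1}$, with $\kappa\in[0,1)$, give the $\kappa$-greedy policy. The case $\kappa=0$ is the 1-step greedy policy.

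Define
$$\bar\mu_j=\sum_{h>j}\mu_h,\qquad \kappa_j=\bar\mu_j/\bar\mu_{j-1},\qquad \xi=\sum_h\mu_h\gamma^h,$$
with $0/0=0$. We call $\mu$ *IFR* (increasing failure rate) if its hazard rate $1-\kappa_j$ is nondecreasing. Point masses and geometric weights are IFR.

The score is the expected cost of a process that stops at an independent time with law $\mu$ and then pays $v$. By dynamic programming, the optimal costs-to-go after $j$ steps satisfy
$$w_j=(1-\kappa_j)v+\kappa_jTw_{j+1},\qquad j\ge1. \tag{1}$$
The right side is a contraction on bounded sequences, so the bounded solution is unique. Write $Wv=w_1$ and $T_\mu v=TWv$. Then $\pi$ is $\mu$-greedy exactly when $T^\pi Wv=T_\mu v$. Both $W$ and $T_\mu$ are monotone, continuous, and fix $v^*$.

> **Algorithm 1: $\mu m$-PI**
>
> Given $v_0$ and $m\in\{1,2,\dots,\infty\}$, repeat for $k=0,1,\dots$
>
> 1. Choose any $\pi_{k+1}$ that is $\mu$-greedy with respect to $v_k$.
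> 2. Set $v_{k+1}=(T^{\pi_{k+1}})^mv_k$.

Here $m=\infty$ means exact evaluation. Throughout, $\beta=\gamma^m$.

We call $m$ *safe* for $(\mu,\gamma)$ if $v_k\to v^*$ on every finite MDP with discount $\gamma$, for every $v_0$ and every way of breaking ties. The *critical rollout length* $m^*(\mu,\gamma)$ is the supremum of the unsafe $m$, and is $0$ if there are none.

**Remark 1.** Adding a constant $a$ to $v$ adds $\xi a$ to $T_\mu v$ and leaves the greedy policies unchanged. Adding $a$ to $v_0$ therefore changes $v_k$ by a term that vanishes geometrically. In convergence proofs we may thus assume $v_0\ge v^*$, $Tv_0\le v_0$ and $T_\mu v_0\le v_0$. This device is standard (Bertsekas & Tsitsiklis, 1996).

**Lemma 1.** *If $m$ is unsafe for $(\mu,\gamma')$, it is unsafe for $(\mu,\gamma)$ whenever $\gamma>\gamma'$.*

*Proof.* Multiply all transition probabilities by $\gamma'/\gamma$. Send the remaining mass to a new absorbing state with zero cost and zero initial value. On the original states, the algorithm is unchanged. ∎

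**Lemma 2 (Improvement for IFR weights).** *If $\mu$ is IFR and $Tv\le v$, then*
$$T_\mu v\le(1-\kappa_1)v+\kappa_1T_\mu v\le Wv\le v.$$

*Proof.* Consider the closed, nonempty set of bounded sequences with $w_1\le w_2\le\dots\le v$. The right side of (1) equals $v-\kappa_j(v-Tw_{j+1})$. On this set, both $\kappa_j$ and $v-Tw_{j+1}$ are nonnegative and nonincreasing in $j$. The set is therefore invariant and contains the solution of (1). Hence $Tw_1\le Tw_2\le v$, and (1) with $j=1$ gives the claim. ∎

## 4 Sufficient Conditions for Convergence

### 4.1 Geometric Weights

**Proposition 3.** *If $\mu$ is geometric, every $m$ is safe. Convergence also holds when $(T^\pi)^m$ is replaced by any fixed convex combination of the operators $(T^\pi)^j$, $1\le j\le\infty$.*

*Proof.* Here $Wv$ solves $w=(1-\kappa)v+\kappa Tw$. The same equation with $T^\pi$ in place of $T$ is solved by
$$W^\pi v=(1-\kappa)\sum_{j\ge0}\kappa^j(T^\pi)^jv.$$
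Thus $Wv\le W^\pi v$, with equality when $\pi$ is $\mu$-greedy.

Suppose $T_\mu v\le v$. Let $\pi$ be $\mu$-greedy, let $E$ be its evaluation operator, and put $w=Wv$ and $v'=Ev$. The operators $E$, $W^\pi$ and $T^\pi$ commute, being averages of powers of one affine map. Therefore
$$Wv'\le W^\pi Ev=Ew,\qquad T_\mu v'\le T^\pi Ew=ET_\mu v\le v'.$$
So $T_\mu v_k\le v_k$ for all $k$, which also gives $v_k\ge v^*$.

Next, $w=(1-\kappa)v+\kappa T_\mu v\ge T^\pi w$, so $Ew\le T^\pi w=Tw$. It follows that $Wv_{k+1}\le TWv_k$, and
$$0\le(1-\kappa)(v_k-v^*)\le Wv_k-v^*\le T^kWv_0-v^*\to0.\qquad∎$$

Taking $E=T_\lambda^\pi=(1-\lambda)\sum_{j\ge0}\lambda^j(T^\pi)^{j+1}$ shows that noiseless $\kappa\lambda$-PI converges for $\lambda<\kappa$ as well.

### 4.2 IFR Weights

Assume $v_0\ge v^*$, so that $v_k\ge v^*$ for all $k$. Define
$$e_k=\|v_k-v^*\|,\qquad \rho_k=\|(Tv_k-v_k)^+\|.$$

**Proposition 4.** *If $\mu$ is IFR and $\gamma^m<(1-\gamma)(1-\xi)$, then $m$ is safe. In particular, $m^*\le2H\ln H$.*

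*Proof.* Let $\pi=\pi_{k+1}$, $\bar v=v_k+H\rho_k$ and $w=W\bar v$. Then $T\bar v\le\bar v$, and $\pi$ is $\mu$-greedy for $\bar v$. Lemma 2 gives $T^\pi w=T_\mu\bar v\le w\le\bar v$. Also $v_k\le w+e_k$, because $w\ge v^*$. Hence $v_{k+1}\le T_\mu\bar v+\beta e_k$, and
$$e_{k+1}\le\xi(e_k+H\rho_k)+\beta e_k. \tag{2}$$
Since $T^\pi$ is affine,
$$Tv_{k+1}-v_{k+1}\le\beta(P^\pi)^m(T^\pi v_k-v_k), \tag{3}$$
where the right side is $0$ if $m=\infty$. Moreover,
$$T^\pi v_k-v_k\le T^\pi w+\gamma e_k-v_k\le H\rho_k+\gamma e_k.$$
Combining these bounds and using $1+\gamma H=H$, we get
$$e_{k+1}+H\rho_{k+1}\le(\xi+H\beta)(e_k+H\rho_k).$$
The factor is below one by assumption. The last claim follows from $\xi\le\gamma\le e^{-1/H}$. ∎

For the $h$-greedy policy we need a finer estimate.

**Lemma 5.** *Let $\mu$ be the point mass at $h$, so that $\xi=\gamma^h$. A finite $m\ge h$ is safe if*
$$\xi+\beta+\xi H\beta(\gamma+2\beta)<1. \tag{4}$$

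*Proof.* Let $k\ge1$ and $U=T^{\pi_k}$. Since $Uv^*\ge v^*$ and $h\le m$,
$$U^hv_{k-1}\le U^hv^*+e_{k-1}\le U^mv^*+e_{k-1}\le v_k+e_{k-1}.$$
Consequently,
$$T^hv_k-v_k\le U^hv_k-v_k=\beta(P^{\pi_k})^m(U^hv_{k-1}-v_{k-1})\le\beta(e_k+e_{k-1}).$$
From $v_k\le T^{h-1}v_k+e_k$ we also get $T^{\pi_{k+1}}v_k\le T^hv_k+\gamma e_k$. Now (3) gives
$$\rho_{k+1}\le\beta(\gamma+2\beta)\max(e_k,e_{k-1}).$$
By (2), $e_{k+2}$ is at most the left side of (4) times $\max(e_{k+1},e_k,e_{k-1})$. ∎

## 5 An MDP That Sustains Its Own Errors

Let $\mu$ be non-geometric. The numbers $\kappa_1\mu_d-\mu_{d+1}$, $d\ge1$, sum to $\kappa_1-(1-\mu_1)=0$. They all vanish only for geometric weights. We can therefore fix $d$ with
$$\sigma:=(1-\mu_1)\mu_d-\mu_{d+1}>0. \tag{5}$$
For the $h$-greedy policy with $h\ge2$, take $d=h$ and $\sigma=1$.

Given a finite $m$ and an integer $L\ge d$, set
$$\tau=\bar\mu_L,\qquad \epsilon=4(\beta+\tau),$$
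$$c=\gamma^L-\epsilon,\qquad g=\frac{1-c}{\gamma H},\qquad b=\mu_1+\epsilon.$$

The MDP has a zero-cost absorbing state $z$ and $n=\lceil m/L\rceil+5$ cells, indexed modulo $n$. Cell $j$ contains three states with two actions each.

| State | Forward action (zero cost) | Other action |
|---|---|---|
| gate $s_j$ | path of $L$ steps to $s_{j-1}$ | *exit*: pay $c$ and move to $t_j$ |
| trap $t_j$ | path of $m+d-1$ steps to $p_j$ | *loop*: pay $g$ and stay |
| probe $p_j$ | one step to $s_{j-2}$ | *exit*: pay $b$ and move to $z$ |

Each path has its own interior states, which have a single zero-cost action. The gates and the paths between them form the *ring*.

**Theorem 6.** *Suppose that $H\ge16$, $d\le L\le\min(H,m)$, $\tau\le H^{-3}$, and*
$$\gamma^L(1-\gamma^L)\ge2\epsilon, \tag{6}$$
$$\gamma^{2L+1}\ge\mu_1+2\epsilon, \tag{7}$$
$$\beta\gamma^{d-1}\big(\sigma-H^{-1}-2\epsilon\big)>g+2\beta^2+3\tau. \tag{8}$$
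*Then $v^*=0$, but there is a $v_0$ from which every run of $\mu m$-PI satisfies*
$$v^{\pi_k}(s_k)=1\quad\text{and}\quad v_k(s_k)\ge1-\beta\qquad\text{for all }k\ge1.$$

The proof is in Appendix A. The mechanism spans three iterations.

1. At iteration $k-1$, gate $s_{k-1}$ exits into a looping trap. Its value is about $1$, while the ring states just after it have value about $0$.
2. At iteration $k$, probe $p_{k+1}$ sees past this peak and moves forward through it. One rollout ends exactly on the peak, which leaves a spike of height about $\gamma^m$ at distance $d$ from $t_{k+1}$.
3. At iteration $k+1$, by (5), the trap $t_{k+1}$ prefers to wait before crossing the spike. As a stationary policy it waits forever, which multiplies the small cost $g$ by $H$. This replaces the value lost to discounting between two gates, and the peak reappears.

**Remark 2.** The loss is a constant fraction of the largest possible one. Apply potential shaping (Ng et al., 1999), adding $\gamma\phi(s')-\phi(s)$ to the cost of each transition $s\to s'$ and subtracting $\phi$ from $v_0$. This preserves the policies and their losses. Take $\phi=0$ on the ring and probes, $\phi(t_j)=-c/\gamma$ and $\phi(z)=-b/\gamma$, and interpolate linearly from $t_j$ to $p_j$. Condition (6) forces $m\ge H$, so all shaped costs are $O(1/H)$ in absolute value. After rescaling them to $[-1,1]$, every $\pi_k$ has loss $\Omega(H)$.

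## 6 The Critical Rollout Length

### 6.1 The $h$-Greedy Policy

**Theorem 7.** *Let $H\ge2500$ and $2\le h\le H$, and define the real number $M$ by*
$$\gamma^{M+h}=(1-\gamma)(1-\gamma^h).$$
*The critical rollout length of the $h$-greedy policy satisfies*
$$M-100\le m^*\le M+9.$$
*The lower bound holds under every tie-breaking rule, on a deterministic MDP with $O(H^2\ln^2H)$ states and at most two actions per state.*

*Proof.* We have $\xi=\gamma^h\ge\gamma^H\ge1/4$, and so $\gamma^M=(1-\xi)/(\xi H)\le3/H$.

For the upper bound, $m=\infty$ is safe by Proposition 4. Let $m>M+9$ be finite. Then $\beta\le3/H<\xi$, so $m\ge h$. Furthermore,
$$\beta+\xi H\beta(\gamma+2\beta)\le\xi H\beta\Big(1+\frac9H\Big)<(1-\xi)\gamma^9\Big(1+\frac9H\Big)\le1-\xi.$$
Lemma 5 shows that $m$ is safe.

For the lower bound, choose an integer $m\in[M-100,M-99]$. Since $\gamma^{100}\ge0.96$, we have $\beta\le5(1-\xi)/H$, and again $m\ge h$. Apply Theorem 6 with $L=d=h$, for which $\sigma=1$, $\mu_1=\tau=0$ and $\epsilon=4\beta$.

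Conditions (6) and (7) follow from $2\epsilon\le40(1-\xi)/H$ and $\xi\ge1/4$. After division by $\beta\gamma^{h-1}$, condition (8) reads
$$\gamma^{M-m}<1-\frac1H-8\beta-\frac4{\xi H}-\frac{2\gamma\beta}{\xi}.$$
The right side is at least $1-97/H$. The left side is at most
$$\gamma^{99}\le1-\frac{99}H+\frac{4851}{H^2}<1-\frac{97}H.$$
Finally, the MDP has $O(m^2)$ states and $m\le2H\ln H$. ∎

**Remark 3.** For fixed $h\ge2$, the theorem gives $m^*=H\ln(H^2/h)+O(\ln H)$, whereas $m^*=0$ for $h=1$. Deeper lookahead recovers little of this gap: even $h=\lfloor H\rfloor$ has $m^*=H\ln H+O(H)$.

### 6.2 General Weights

**Theorem 8.** *Fix $\mu$. There are constants $m_0$, $H_0$ and $C$, depending only on $\mu$, such that the following hold.*

1. *If $\mu$ is geometric, then $m^*=0$ for every $\gamma$.*
2. *If $\mu$ is IFR but not geometric, and $H\ge H_0$, then $m^*\le2H\ln H$ and every $m$ with*
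$$m_0\le m\le2H\ln H-CH\ln\ln H$$
*is unsafe. If $\mu$ has finite support, $CH$ can replace $CH\ln\ln H$.*
3. *If $\mu$ is not IFR and $H\ge H_0$, then every $m\ge m_0$ is unsafe, including $m=\infty$.*

*Proof.* Part 1 is Proposition 3, and the upper bound in part 2 is Proposition 4. Part 3 is proved in Appendix B.

For the lower bound in part 2, let $L$ be the least integer with $L\ge d$ and $\bar\mu_L\le H^{-3}$. The sequence $\kappa_j$ is nonincreasing and eventually below one, so $L=O(\ln H)$. If the support is finite, then $L=O(1)$.

First suppose that
$$\frac{2L}{\sigma H^2}\le\gamma^m\le H^{-3/2}. \tag{9}$$
Uniformly in this range, as $H\to\infty$,
$$\epsilon=o(1/H),\qquad 1-\gamma^L\sim L/H,\qquad g\sim L/H^2.$$
Conditions (6) and (7) hold for large $H$, the latter because $\mu_1<1$. The left side of (8) is $(\sigma-o(1))\beta$, and its right side is at most $(\sigma/2+o(1))\beta$. Also $L\le\min(H,m)$. Thus, for large $H$, every $m$ satisfying (9) is unsafe.

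Now suppose that $\gamma^m>H^{-3/2}$. Let $\gamma'<\gamma$ solve $(\gamma')^m=(1-\gamma')^{3/2}$. Since $\gamma'\to1$ as $m\to\infty$, the previous case applies at $\gamma'$ for all $m\ge m_0$. Lemma 1 transfers the failure to $\gamma$.

It remains to note that the left inequality of (9) holds whenever $m\le(H-1)\ln\big(\sigma H^2/(2L)\big)$. ∎

**Remark 4 (Truncating the $\kappa$-greedy step).** Value Iteration on the surrogate MDP of Efroni et al. (2018) is
$$u_j=T\big((1-\kappa)v+\kappa u_{j-1}\big).$$
Start it at $u_0=v$ and return a minimizing policy of the $h$-th sweep. By (1), this is the $\mu$-greedy step with $\kappa_j=\kappa$ for $j<h$ and $\kappa_h=0$. For $0<\kappa<1$ and $h\ge2$, these weights are IFR, finitely supported and not geometric. Every fixed number $h\ge2$ of sweeps therefore has $m^*=2H\ln H-O(H)$, although solving the surrogate exactly gives $m^*=0$.

## 7 Relation to Existing Works

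Our definition of the $\mu$-greedy policy extends the weighted-return description of the $\kappa$-greedy policy in Efroni et al. (2018, Section 6). The commutation used in Proposition 3 also appears in their analysis of $\lambda\ge\kappa$. Bellman operators generated by random stopping times go back to van Nunen & Wessels (1976) and Wessels (1977), where memoryless stopping already has a special role.

The closest work is Efroni et al. (2019), who call the $h$-greedy case of Algorithm 1 NC-$hm$-PI. Under a consistency condition on the current value and policy, they bound the one-iteration growth of the error by $\gamma^m+\gamma^h$ and show that this factor is attained. Their example contains a state that postpones leaving, as our traps do, but it concerns a single iteration. Theorem 7 concerns the whole run. Its counterexample has $\gamma^m+\gamma^h<1$, so that inequality does not imply convergence.

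Efroni et al. (2019) obtain convergence for all $m$ by bootstrapping from $T^{h-1}v_k$ instead of $v_k$. Our lower bounds do not apply to that algorithm, and they measure how much the modification saves. Winnicki et al. (2021) give a divergence example with linear function approximation. For the update studied here, they give an error bound that becomes small for large $m$. Our examples use neither function approximation nor noise.

The ring of gates adapts the chain with which Bertsekas & Tsitsiklis (1996, Section 6.2) show that approximate PI can amplify errors by order $H^2$. There, an adversary supplies the errors. Here, the probes and traps make the algorithm produce each error itself, at the required state and iteration. The traps rely on the time inconsistency of non-exponential discounting (Strotz, 1955) and on the procrastination of naive planners (O'Donoghue & Rabin, 1999).

## 8 Discussion and Future Work

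The $h$-greedy and $\kappa$-greedy policies behave alike under exact evaluation, but not under truncated rollouts. Among all fixed weightings of the multiple-step returns, only the geometric ones converge for every rollout length and every discount. All others have critical length at least $(2-o(1))H\ln H$.

These are worst-case statements, and the MDPs and initial values depend on $\mu$, $m$ and $\gamma$. For non-geometric weights, we have not treated $m<m_0$ or $\lambda$-returns. We do not know whether the $H\ln\ln H$ term in Theorem 8 can be reduced to $O(H)$ for unbounded support. It would also be useful to determine the critical length when the number of states is much smaller than $H$.

## A Proof of Theorem 6

**Basic bounds.** Condition (6) gives $\beta\le1/2$ and $c\ge\gamma^{2L}+\epsilon\ge1/16\ge1/H$. Condition (7) gives $b\le1$. Hence
$$c+\gamma gH=1,\qquad H^{-1}+4\beta\le gH\le1. \tag{10}$$
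All costs are nonnegative and moving forward is free, so $v^*=0$.

An $m$-step rollout of a stationary policy contains at most one exit, and by (10) its discounted cost is at most $1$. Evaluation therefore preserves the conditions $0\le v\le2$ and $v(z)=0$. For such $v$, we use two facts repeatedly:

- If the first $L$ returns of a plan are at least $x$, where $x\le1$, then its score is at least $x-\tau$.
- If a plan pays at most $1$ in total, then its returns beyond depth $L$ contribute at most $3\tau$ to its score.

**The invariant.** Say that a policy has *type $k$* if:

- $s_k$ exits and all other gates move forward;
- $t_k$ loops and $t_{k+1}$ moves forward;
- $p_{k+1}$ moves forward, while $p_{k+2}$ and $p_{k+3}$ exit.

Its other actions are unrestricted. To define $v_0$, start from $v_{-2}=0$ and apply the evaluation step with any policies $\pi_{-1}$ and $\pi_0$ of types $-1$ and $0$.

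Assume that $\pi_{k-1}$ and $\pi_k$ have types $k-1$ and $k$. We show that every $\mu$-greedy policy for $v_k$ has type $k+1$.

**Values on the ring.** Let $x$ be a ring state from which $s_k$ is $i$ forward steps away, with $0\le i<nL$. By (10), $v^{\pi_k}(x)=\gamma^i$. If the rollout from $x$ ends at $y$, then
$$v_k(x)-\gamma^i=\beta\big(v_{k-1}(y)-v^{\pi_k}(y)\big),\qquad 0\le v^{\pi_k}(y)\le1.$$
When $i\ge m$, the rollout pays nothing. Thus
$$\gamma^i-\beta\le v_k(x)\le\gamma^i+2\beta,\qquad\text{and}\qquad v_k(x)\le2\beta\ \text{ if } i\ge m. \tag{11}$$
Since $(n-1)L\ge m$, the last bound covers the $L$ ring states just after $s_k$. The same statements hold with $k-1$ in place of $k$.

**Trap $t_{k+1}$ loops.** Let $x_0=t_{k+1},x_1,\dots$ be its forward route, so that $x_{m+d-1}=p_{k+1}$ and $x_{m+d}=s_{k-1}$. Put $f_i=\gamma^iv_k(x_i)$ and $f=\beta\gamma^{d-1}b$.

For $0\le i\le L$, the rollout of $\pi_k$ from $x_i$ follows this route at no cost. Hence
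$$f_i=\gamma^i\beta\,v_{k-1}(x_{i+m})\le2\beta. \tag{12}$$
Under $\pi_{k-1}$, the probe $p_{k+1}$ exits. Together with (11) for $k-1$, this gives
$$f_i=f\ \ (0\le i<d),\qquad f_d\ge\beta\gamma^d(1-\beta),\qquad f_i\le2\beta^2\ \ (d<i\le L).$$

Every plan that starts forward has score at least $\sum_{h<d}\mu_hf+\mu_df_d$. The plan that loops once and then always moves forward has returns $g+\gamma f_{h-1}$, so its score is at most
$$g+\sum_{h\le d}\mu_hf+\mu_{d+1}f_d+2\beta^2+3\tau.$$
By (5), $\mu_d>\mu_{d+1}$, and
$$\begin{aligned}(\mu_d-\mu_{d+1})f_d-\mu_df&\ge\beta\gamma^{d-1}\big[(\mu_d-\mu_{d+1})\gamma(1-\beta)-\mu_d(\mu_1+\epsilon)\big]\\&\ge\beta\gamma^{d-1}\big(\sigma-H^{-1}-2\epsilon\big).\end{aligned}$$
Condition (8) now shows that looping is strictly better.

**Trap $t_{k+2}$ moves forward.** Let $y_0=t_{k+2},y_1,\dots$ be its forward route. The probe $p_{k+2}$ exits under both $\pi_{k-1}$ and $\pi_k$, so $\gamma^iv_k(y_i)=f$ for $1\le i\le L$. Always moving forward therefore scores at most $f+3\tau$.

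If this trap moves forward under $\pi_k$, then $v_k(y_0)=f$. If it loops, then $v_k(y_0)\ge(1-\beta)gH\ge\beta\ge f$.

Consider a plan that starts by looping, and fix $h\le L$. If it loops $r\ge1$ times within its first $h$ steps, its $h$-step return is at least
$$(1-\gamma^r)gH+\gamma^rf\ge f+g-f/H.$$
By (10), $g-f/H>H^{-2}\ge4\tau$. Its score thus exceeds $f+3\tau$.

**Gate $s_{k+1}$ exits.** By (11), every plan that starts forward scores at least $\gamma^L-\beta-\tau$. By (12), exiting and then always moving forward scores at most
$$c+2\beta+3\tau=\gamma^L-2\beta-\tau.$$

**All other gates move forward.** After $h$ forward steps from any other gate, $1\le h\le L$, the gate $s_k$ is at least $2L-h$ steps away. By (11), always moving forward scores at most $\gamma^{2L}+2\beta+3\tau<c$. Every plan that starts by exiting scores at least $c$.

**Probe $p_{k+2}$ moves forward.** It leads to $s_k$. By (11), always moving forward has first return at most $1+2\beta$, and returns at most $2\beta$ at depths $2,\dots,L$. Its score is at most $\mu_1+2\beta+3\tau<b$. Exiting scores exactly $b$.

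**Probes $p_{k+3}$ and $p_{k+4}$ exit.** They lead to $s_{k+1}$ and $s_{k+2}$. Take a plan that starts forward, and fix $h\le L$. If it has exited at the gate within $h$ steps, its return is at least $\gamma c\ge\gamma^{2L+1}$. Otherwise, (11) bounds its return below by $\gamma^{2L+1}-\beta$. By (7), its score is at least $\gamma^{2L+1}-\beta-\tau>b$.

All comparisons are strict, so every run has $\pi_k$ of type $k$ for all $k$. The theorem follows from (10) and from (11) with $i=0$. ∎

## B Proof of Theorem 8, Part 3

Choose $i$ and $a$ with $\kappa_i<a<\kappa_{i+1}$, and set $g=\bar\mu_i(\kappa_{i+1}-a)/2>0$. Let $L$ be the least integer with $\gamma^L\le H^{-1/2}$, and put $K=\gamma^LgH$. As $H\to\infty$, we have $K\to\infty$, $K/H\to0$ and $\bar\mu_L\to0$. We take $H$ large throughout.

The MDP is a cycle $x_0,x_1,\dots,x_{i+L}=x_0$ of free forward moves, together with a zero-cost absorbing state. Write $t=x_0$, $p=x_{i-1}$ and $q=x_i$, so that $t=p$ when $i=1$. There are three additional actions:

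- $t$ may loop at cost $g$;
- $p$ may exit to the absorbing state at cost $1-a$;
- $q$ may exit to the absorbing state at cost $1$.

Again $v^*=0$. Let $B$ be the policy that exits at $p$ and $q$ and moves forward elsewhere. Let $\mathcal A$ be the set of policies that loop at $t$ and move forward at $q$.

**Every $\mu$-greedy policy for $v^B$ lies in $\mathcal A$.** At $q$, always moving forward scores at most $\gamma^L<1$, so $q$ moves forward.

From $t$, the returns of always moving forward are $1-a+o(1)$ at depths $0,\dots,i-1$, then $1+o(1)$ at depth $i$, and at most $\gamma^L$ afterwards. A plan that does not start by looping either exits on its first visit to $p$ or continues to $q$. In the first case it scores $1-a+o(1)$. In the second, it scores at least
$$(1-\bar\mu_{i-1})(1-a)+\mu_i-o(1)=1-a+\bar\mu_{i-1}(a-\kappa_i)-o(1).$$
Looping once and then always moving forward scores
$$g+(1-\bar\mu_i)(1-a)+\mu_{i+1}+o(1)=1-a-g+o(1),$$
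which is strictly smaller than both.

**For $\pi\in\mathcal A$, the only $\mu$-greedy policy for $v^\pi$ is $B$.** Here $v^\pi(t)=gH$. Starting forward from $q$ scores at least $(1-\bar\mu_L)K>1$. Starting forward from $p$ scores at least $(1-\bar\mu_L)\gamma>1-a$. It remains to exclude the loop at $t$.

Let $b_h$ be the returns from $t$ of the plan that follows $B$, with $b_0=gH$. For $1\le h<i$ we have $b_h=\gamma^{i-1}v^\pi(p)$, where $v^\pi(p)\in\{1-a,\gamma K\}$. For $h\ge i$ we have $b_h=\gamma^{i-1}(1-a)$. Thus $b_h$ is nonincreasing, $b_1\le K$, and $b_h\le1$ for $h>L$.

For $h\le L$, every plan that does not start by looping has return at least $b_h$. A plan with exactly $r\ge1$ initial loops among its first $h$ steps therefore has return at least
$$(1-\gamma^r)gH+\gamma^rb_{h-r}\ge b_h+g-K/H.$$
Its score exceeds that of following $B$ by at least $(1-\bar\mu_L)(g-K/H)-\bar\mu_L>0$.

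**Conclusion.** Fix a discount $\gamma_0$ at which these strict comparisons hold, and let $H_0=1/(1-\gamma_0)$. By continuity of $W$, there is $\zeta>0$ such that they also hold within distance $\zeta$ of $v^B$ and of each $v^\pi$, $\pi\in\mathcal A$.

Start from $v_0=v^B$. All values lie in $[0,H_0]$, so $\|v_k-v^{\pi_k}\|\le\gamma_0^mH_0$. For all sufficiently large $m$, including $m=\infty$, this is at most $\min(\zeta,1/2)$. The policies then alternate between $\mathcal A$ and $B$ forever, and $v_k(q)\ge1/2$ whenever $\pi_k=B$. Lemma 1 extends the failure to every $\gamma>\gamma_0$. ∎
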